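# A SHORT PROOF OF VAN DE GEER'S HELLINGER RATE THEOREMS FOR MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

> Let $\hat f_n$ be a maximum likelihood estimator based on i.i.d. observations, in a dominated model containing the true density $f_0$. Suppose that the model is convex, or that the ratios $f/f_0$ are uniformly bounded. Van de Geer (1993) derived a Hellinger rate for $\hat f_n$ from two local entropy conditions, one with bracketing and one for the empirical norm. We give a single short proof for both cases, which needs only the second condition. The curvature of the logarithm supplies an empirical quadratic term, so that empirical and theoretical norms never have to be compared. What remains is one symmetrization and one chaining bound.

*Key words and phrases.* Convex model, Hellinger distance, maximum likelihood, random entropy, self-normalization.

**1. Introduction.** This paper gives a simpler proof of the rate theorem of van de Geer (1993), who treats convex models in her Theorem 4.5 and models with bounded likelihood ratios in her Theorem 3.2. We keep her function classes, her random entropy condition and her conclusion, and we drop her bracketing condition. The only probabilistic inequalities used are those of Markov and of Hoeffding for random signs.

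Let $f_\theta$, $\theta\in\Theta$, be probability densities with respect to a $\sigma$-finite measure $\mu$. The observations $X_1,X_2,\ldots$ are i.i.d. with law $P_0$ and density $f_0=f_{\theta_0}$, $\theta_0\in\Theta$, and $P_n$ is the empirical measure of the first $n$. Write $Pg=\int g\,dP$ and $\|g\|_P^2=Pg^2$. We suppose that $P_n\log f_\theta$ has a maximizer $\hat\theta_n$, and put $\hat f_n=f_{\hat\theta_n}$. The Hellinger distance is given by

$$h^2(f,f_0)=\frac12\int\bigl(\sqrt f-\sqrt{f_0}\bigr)^2d\mu=1-P_0\sqrt{f/f_0}.$$

Call the model *convex* if $\Theta$ is a convex subset of a real vector space and $\theta\mapsto f_\theta(x)$ is concave for all $x$ outside a $\mu$-null set. This null set and $\{f_0=0\}$ almost surely contain no observation, and we ignore them in integrals with respect to $P_0$ and $P_n$. For fixed $u\in[0,1)$, let

$$g_\theta=\sqrt{\frac{f_\theta}{uf_\theta+(1-u)f_0}}-1,\qquad \mathscr G_u=\{g_\theta:\theta\in\Theta\},\qquad \hat g_n=g_{\hat\theta_n}.$$

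These are the functions of van de Geer (1993), with $u=0$ in her Section 3 and $u>0$ in her Section 4. Let $K=\sup_{\theta,x}(1+g_\theta(x))$. Then $K\ge1$, and $K\le u^{-1/2}$ if $u>0$.

Our argument rests on the last term of the following inequality.

LEMMA 1.1. *Let $u=0$, or let $0<u<1$ and the model be convex. Then, almost surely,*

$$(P_n-P_0)\hat g_n\ \ge\ (1-u)\,h^2(\hat f_n,f_0)+\frac1{2K^2}\|\hat g_n\|_{P_n}^2, \tag{1.1}$$

*where $1/\infty=0$. Moreover, $\|g_\theta\|_{P_0}^2\le 2h^2(f_\theta,f_0)/(1-u)$ for all $\theta$.*

PROOF. Put $y=\sqrt{f_\theta/f_0}$. Then $g_\theta=\psi(y)-\psi(1)$, where

$$\psi(y)=\frac{y}{(uy^2+1-u)^{1/2}},\qquad \psi'(y)=\frac{1-u}{(uy^2+1-u)^{3/2}}.$$

On $[0,\infty)$, the derivative is positive and nonincreasing. So $\psi$ lies below its tangent at $1$ and is Lipschitz with constant $\psi'(0)$, that is,

$$g_\theta\le(1-u)(y-1),\qquad g_\theta^2\le (y-1)^2/(1-u).$$

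Integration with respect to $P_0$ gives $-P_0g_\theta\ge(1-u)h^2(f_\theta,f_0)$, as well as the bound for $\|g_\theta\|_{P_0}^2$.

The likelihood of $u\hat f_n+(1-u)f_0$ does not exceed that of $\hat f_n$. This is clear for $u=0$, and in a convex model it holds because $u\hat f_n+(1-u)f_0\le f_{u\hat\theta_n+(1-u)\theta_0}$. By Taylor's formula, $\log(1+x)\le x-x^2/(2K^2)$ for $0<1+x\le K$. Hence

$$0\le P_n\log(1+\hat g_n)\le P_n\hat g_n-\|\hat g_n\|_{P_n}^2/(2K^2).$$

Add the bounds for $P_n\hat g_n$ and $-P_0\hat g_n$. □

To see why the last term helps, recall that chaining, given the observations, produces bounds in terms of $\|g\|_{P_n}$. If only $h^2$ is kept on the right of (1.1), one has to show separately that $\|g\|_{P_n}$ is small uniformly over a Hellinger ball. Van de Geer (1993, Lemma 2.6) uses brackets and Bernstein's inequality for this purpose. With (1.1), it suffices to show that the empirical process is small compared with $h^2+\|g\|_{P_n}^2$, and chaining gives this directly. The derivative of $\psi$ also replaces the computations in her Lemmas 4.1, 4.2 and 4.4.

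Later work on Hellinger rates has mostly taken one of two routes. Birgé and Massart (1993), Wong and Shen (1995), van der Vaart and Wellner (1996, Section 3.4) and van de Geer (2000, Chapter 7) rely on chaining with brackets, with a truncation at each level; see Kaji (2026) for a recent extension. This requires a bracketing integral, which the 1993 theorems do not assume. The other route uses concentration inequalities to reduce the problem to an expected supremum [see Bartlett, Bousquet and Mendelson (2005) and, for convex classes of densities, Wainwright (2019, Chapter 14) and Kim, Kur and Guntuboyina (2024)]. To bound that expectation by random entropy, one still symmetrizes and chains, and then compares the two norms by the contraction principle, as in van der Vaart and Wellner (2011). Our proof needs no brackets, truncation, contraction or concentration of suprema. It also works directly with an entropy condition that holds only in probability.

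The idea of retaining an empirical quadratic term is not ours. It is the offset method of Rakhlin and Sridharan (2014) and Liang, Rakhlin and Sridharan (2015), which Vijaykumar (2021) extended to bounded exp-concave losses by means of the curvature of the logarithm. Panchenko (2003) normalizes an empirical process by the sum of a theoretical and an empirical quadratic term, and chains with a radius depending on the function. These are the closest predecessors of Section 2. For transformations of likelihood ratios in convex models, see also Pfanzagl (1988) and Patilea (2001). Our contribution is to combine (1.1) with an elementary form of such a normalization, which removes one step and one hypothesis from van de Geer's theorems.

Section 2 contains the probability inequality, and Section 3 the rate theorem and an example. The whole proof of the rate theorem consists of Lemmas 1.1, 2.1 and 2.2. As by-products, we recover van de Geer's Theorem 2.7 without bracketing (Corollary 2.4), and her consistency Theorems 3.1 and 4.3 (Section 4).

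**2. Random entropy and probability inequalities.** Let $\mathscr G$ be an indexed family of real functions. To each member we attach a number $d(g)\ge0$, and we suppose that for some $D\ge1$,

$$\|g\|_{P_0}\le D\,d(g),\qquad g\in\mathscr G. \tag{2.1}$$

As in van de Geer (1993), classes are taken to be permissible [Pollard (1984)], so that the suprema below are measurable.

Let $\mathscr H_n(\delta,\mathscr G)$ be the logarithm of the least number of sets of $\|\cdot\|_{P_n}$-diameter at most $2\delta$ that cover $\mathscr G$, with value zero for an empty class. Covering by balls of radius $\delta$ can only give a larger value. Take numbers $\delta_n\ge n^{-1/2}$ and a sequence $\beta_j\to0$. Put $\mathscr G_{j,n}=\{g\in\mathscr G:d(g)\le2^j\delta_n\}$ and

$$B_n=\Bigl\{\sum_{i=1}^\infty2^{-i}\sqrt{\mathscr H_n(2^{-i}\delta_n,\mathscr G_{j,n})}\le\beta_j\sqrt n\,2^j\delta_n\ \text{ for all }j\ge1\Bigr\}. \tag{2.2}$$

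If $B_n$ is not measurable, we replace it by a measurable subset with the same inner probability.

Let $e_1,e_2,\ldots$ be independent symmetric signs, independent of the observations, and write $P_n^eg=n^{-1}\sum_{k=1}^n e_kg(X_k)$. For fixed observations and a fixed function $v$, the inequality of Hoeffding (1963) states that

$$\operatorname{Prob}\bigl(\sqrt n\,|P_n^ev|>x\|v\|_{P_n}\bigr)\le2\exp(-x^2/2),\qquad x>0. \tag{2.3}$$

Define $V_n(g)=d^2(g)+\|g\|_{P_n}^2$ and, for $\sigma>0$,

$$Z_n(\sigma)=\sup_{d(g)>\sigma}\frac{|(P_n-P_0)g|}{V_n(g)},\qquad R_n(\sigma)=\sup_{d(g)>\sigma}\frac{|P_n^eg|}{V_n(g)},$$

an empty supremum being zero. We bound $R_n$ by the chaining method of Dudley (1967), treating all dyadic ranges of $d$ in the same union bound.

LEMMA 2.1. *Let $\beta>0$, and let $J\ge1$ be an integer such that $2^J\beta\ge1$ and $\beta_j\le\beta$ for all $j>J$. Put $\sigma=2^J\delta_n$. Then, on $B_n$,*

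$$\operatorname{Prob}\bigl(R_n(\sigma)>72\beta\mid X_1,\ldots,X_n\bigr)\le\exp(-\beta^2n\sigma^2).$$

PROOF. Fix the observations, and let $z=\beta\sqrt n\,\sigma\ge1$. For $i,j\ge1$, put $H_{ij}=\mathscr H_n(2^{-i}\delta_n,\mathscr G_{J+j,n})$. By (2.2), $\sum_i2^{-i}\sqrt{H_{ij}}\le2^jz$.

Choose a representative from each set of a minimal covering. In this way, each $g\in\mathscr G_{J+j,n}$ gets approximations $g^{(i)}$ with $\|g-g^{(i)}\|_{P_n}\le2^{1-i}\delta_n\le 2^{-i}2^j\sigma$. Put $g^{(0)}=0$. For given $i$ and $j$, there are at most $\exp(2H_{ij})$ links $g^{(i)}-g^{(i-1)}$, and

$$\|g^{(i)}-g^{(i-1)}\|_{P_n}\le3\cdot2^{-i}r,\qquad\text{where } r=\max(\|g\|_{P_n},2^j\sigma).$$

Apply (2.3) to every link, with $x=x_{ij}=2\sqrt{H_{ij}}+2i\,2^jz$. The probability that any of these bounds is exceeded is at most

$$\sum_{i,j\ge1}2\exp(-2i^24^jz^2)\le2\exp(-z^2)\sum_{i,j\ge1}\exp(-i-j)\le\exp(-z^2).$$

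If none is exceeded, summing the links gives, for all $j\ge1$ and $g\in\mathscr G_{J+j,n}$,

$$|P_n^eg|\le\frac{3r}{\sqrt n}\sum_{i\ge1}2^{-i}x_{ij}\le\frac{18r\,2^jz}{\sqrt n}\le18\beta r^2.$$

Given $g$ with $d(g)>\sigma$, take the $j$ for which $2^{j-1}\sigma<d(g)\le2^j\sigma$. Then $r^2\le4V_n(g)$. □

Next comes the classical symmetrization [see, e.g., Pollard (1984)], with the denominator carried along.

LEMMA 2.2. *Assume (2.1), and let $b,\sigma>0$ satisfy $b\sqrt n\,\sigma\ge1$. Then*

$$\operatorname{Prob}\bigl(Z_n(\sigma)>7D^2b\bigr)\le4\operatorname{Prob}\bigl(R_n(\sigma)>b\bigr).$$

PROOF. Primes refer to an independent copy $X_1',\ldots,X_n'$ of the sample. Fix $X_1,\ldots,X_n$ with $Z_n(\sigma)>7D^2b$, and a $g$ with $d(g)>\sigma$ and $|(P_n-P_0)g|>7D^2bV_n(g)$. The variable $Y=|(P_n'-P_0)g|+bV_n'(g)$ has mean at most

$$D\,d(g)/\sqrt n+b(1+D^2)d^2(g)\le3D^2b\,d^2(g).$$

By Markov's inequality, $Y\le6D^2bV_n(g)$ with probability at least $1/2$, and in that case

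$$|(P_n-P_n')g|>b\bigl(V_n(g)+V_n'(g)\bigr). \tag{2.4}$$

Thus $\operatorname{Prob}(Z_n(\sigma)>7D^2b)\le2\operatorname{Prob}(A)$, where $A$ is the event that (2.4) holds for some $g$ with $d(g)>\sigma$.

Now interchange $X_k$ and $X_k'$ whenever $e_k=-1$. This changes neither the joint law of the samples nor the right side of (2.4). The left side becomes $|P_n^eg-P_n'^{\,e}g|$, which can exceed the right side only if $|P_n^eg|>bV_n(g)$ or $|P_n'^{\,e}g|>bV_n'(g)$. Hence $\operatorname{Prob}(A)\le2\operatorname{Prob}(R_n(\sigma)>b)$. □

THEOREM 2.3. *Assume (2.1). Let $a>0$ and $\beta=a/(504D^2)$. There is a $J_0$, depending only on $\beta$ and $\{\beta_j\}$, such that for all integers $J\ge J_0$ and all $n$,*

$$\operatorname{Prob}\bigl(Z_n(2^J\delta_n)>a\bigr)\le4\exp(-\beta^24^Jn\delta_n^2)+4\operatorname{Prob}(B_n^c).$$

PROOF. Use Lemma 2.2 with $b=72\beta$, and then Lemma 2.1. □

No boundedness was needed. For a bounded class, the empirical norm can be removed from the denominator afterwards. The next result is not used in the sequel.

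COROLLARY 2.4. *Assume (2.1), $|g|\le M$ for all $g\in\mathscr G$, and $\operatorname{Prob}(B_n^c)\to0$. For all $a,\varepsilon>0$ there is an $L$, depending only on $a,\varepsilon,M,D$ and $\{\beta_j\}$, such that*

$$\limsup_{n\to\infty}\operatorname{Prob}\Bigl(\sup_{d(g)>L\delta_n}\frac{|(P_n-P_0)g|}{d^2(g)}\ge a\Bigr)<\varepsilon.$$

PROOF. The map $g\mapsto g^2/(2M)$ increases neither norms nor distances. So Theorem 2.3 applies also to the image of $\mathscr G$, with the same numbers $d(g)$ and the same $B_n$. Apply it to both classes, with $a$ replaced by $a'=\min\{1/(4M),\,a/(4+4D^2)\}$. Outside the two exceptional events, every $g$ with $d(g)>2^J\delta_n$ satisfies

$$V_n(g)=d^2(g)+P_0g^2+(P_n-P_0)g^2\le(1+D^2)d^2(g)+\tfrac12V_n(g),$$

and therefore $|(P_n-P_0)g|\le a'V_n(g)\le a\,d^2(g)/2$. Take $L=2^J$ with $J$ large. □

**3. Application to maximum likelihood.** Take $\mathscr G=\mathscr G_u$ and $d(g_\theta)=h(f_\theta,f_0)$, so that the classes in (2.2) are

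$$\mathscr G_{j,n}=\{g_\theta:h(f_\theta,f_0)\le2^j\delta_n\}.$$

The requirement $\operatorname{Prob}(B_n^c)\to0$ is then condition (3.3) of van de Geer (1993) if $u=0$, and her condition (4.3) if $u>0$. The following theorem thus contains her Theorems 3.2 and 4.5, without her bracketing conditions (3.2) and (4.2).

THEOREM 3.1. *Suppose that either*

(i) *$u=0$ and $\mathscr G_0$ is uniformly bounded, or*

(ii) *$0<u<1$ and the model is convex.*

*Let $\sqrt n\,\delta_n\ge1$ and $\beta_j\to0$, and let $B_n$ be given by (2.2). There are constants $C>0$ and $J_0$, depending only on $u$, $K$ and $\{\beta_j\}$, such that for all integers $J\ge J_0$ and all $n$,*

$$\operatorname{Prob}\bigl(h(\hat f_n,f_0)>2^J\delta_n\bigr)\le4\exp(-C4^Jn\delta_n^2)+4\operatorname{Prob}(B_n^c).$$

*In particular, if $\operatorname{Prob}(B_n^c)\to0$, then $h(\hat f_n,f_0)=\mathscr O_{\operatorname{Prob}}(\delta_n)$.*

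PROOF. In both cases $K<\infty$. By Lemma 1.1, (2.1) holds with $D^2=2/(1-u)$, and

$$(P_n-P_0)\hat g_n\ge cV_n(\hat g_n),\qquad c=\min\{1-u,\,1/(2K^2)\}.$$

So $h(\hat f_n,f_0)>2^J\delta_n$ implies $Z_n(2^J\delta_n)\ge c$. Apply Theorem 2.3 with $a=c/2$. The last assertion follows because $n\delta_n^2\ge1$. □

EXAMPLE 3.2. For the interval censored observations of van de Geer [1993, Example 4.8(a)], the densities are $f_\theta(t,\Delta)=\theta(t)^\Delta(1-\theta(t))^{1-\Delta}$. Here $\theta$ ranges over all distribution functions, and $\mu$ is the product of a probability measure and counting measure on $\{0,1\}$. The model is convex, and we take $u=1/2$. The Lipschitz bound for $\psi$ gives

$$\|g_\theta-g_{\theta'}\|_{P_n}^2\le2\int\bigl(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\bigr)^2f_0^{-1}\,dP_n.$$

Since $P_0f_0^{-1}\le2$, the measure $f_0^{-1}dP_n$ has mass at most $3$ with probability tending to one. For each $\Delta$, the function $\sqrt{f_\theta}$ is monotone in $t$ with values in $[0,1]$. Such functions have $\delta$-entropy at most $\text{const.}/\delta$ in $L_2(Q)$, uniformly over probability measures $Q$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. So with probability tending to one, all the sums in (2.2) are at most $\text{const.}\,\delta_n^{-1/2}$. Taking $\delta_n=n^{-1/3}$ and $\beta_j=\text{const.}\,2^{-j}$, we recover her rate $h(\hat f_n,f_0)=\mathscr O_{\operatorname{Prob}}(n^{-1/3})$.

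**4. Consistency.** For completeness, we also derive Theorems 3.1 and 4.3 of van de Geer (1993). They are stated there with entropy for the empirical supremum norm, which is at least $\mathscr H_n$. The simplification here lies only in Lemma 1.1. The rest is the usual proof of a uniform law of large numbers [Vapnik and Chervonenkis (1981), Pollard (1984)].

THEOREM 4.1. *Suppose that either*

(i) *$\mathscr F=\{\sqrt{f_\theta}:\theta\in\Theta\}$ is uniformly bounded and $\int\sqrt{f_0}\,d\mu<\infty$, or*

(ii) *$\mathscr F=\mathscr G_u$ for some $0<u<1$ and the model is convex.*

*If $n^{-1}\mathscr H_n(\delta,\mathscr F)\to0$ in probability for every $\delta>0$, then $h(\hat f_n,f_0)\to0$ almost surely.*

PROOF. Consider first any class bounded by $M$ that satisfies the entropy condition, and let $U_n=\sup_g|(P_n-P_0)g|$. Applying (2.3) to the representatives of a single covering gives

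$$\operatorname{Prob}\Bigl(\sup_g|P_n^eg|>3\delta\Bigm|X_1,\ldots,X_n\Bigr)\le2\exp\Bigl(\mathscr H_n(\delta)-\frac{n\delta^2}{2M^2}\Bigr),$$

which tends to zero in probability. By Lemma 2.2 with $d\equiv M$, $D=1$ and $\sigma=M/2$, we get $U_n\to0$ in probability, and hence $EU_n\to0$. Splitting the sample into blocks of length $m$, the strong law shows that $\limsup_nU_n\le EU_m$ almost surely, for each $m$. So $U_n\to0$ almost surely. In view of (1.1), this settles (ii).

In case (i), take $u=0$ and let $M$ bound $\mathscr F$. For each $\eta>0$, the preceding paragraph applies to the functions $\sqrt{f_\theta/f_0}\,\mathbf 1_{\{f_0\ge\eta\}}$. The remaining part of $g_\theta+1$ is dominated by $Mf_0^{-1/2}\mathbf 1_{\{f_0<\eta\}}$. By (1.1) and the strong law,

$$\limsup_{n\to\infty}h^2(\hat f_n,f_0)\le2M\int_{f_0<\eta}\sqrt{f_0}\,d\mu\qquad\text{almost surely}.$$

Let $\eta$ decrease to zero along a sequence. □
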